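\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Half-Circle Synchronization for Multi-Agent Systems With Heterogeneous Negative Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Jain and Ghose on planar agents steered by a Kuramoto-type law with heterogeneous gains. Suppose that the gains are negative, the communication graph is fixed, undirected and connected, and the initial headings lie in an open half circle. The theorem says that all headings converge to the mean of their initial values, weighted by the reciprocal gains. We show that a logarithmic barrier for the half circle, added to $2t$ times the usual potential, never increases. This one fact both confines the headings and brings them together. Its proof uses the chain rule, the cosine addition formula and $s+1/s\geq2$ for $s>0$. It needs no invariance principle, derivative of a maximum, classification of equilibria or eigenvalue estimate. Exponential convergence follows under the same assumptions.
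\end{abstract}

\section{Introduction}
A group of moving agents synchronizes when its members approach a common velocity direction. For vehicles that are to travel in formation, it matters both whether this happens and which direction results. In this paper, we consider these questions for unit-speed agents in the plane, each of which steers according to the relative headings of its neighbors.

Steering laws based on the Kuramoto model were developed in \cite{SPL} with one gain shared by all agents. In \cite{JG}, Jain and Ghose give each agent its own gain $K_k$. Their main result \cite[Theorem~III.1]{JG} assumes negative gains and initial headings in an open half circle. It identifies the final direction as the mean of the initial headings with weights proportional to $1/K_k$. It is stated for all-to-all communication and then extended to connected undirected graphs. In the language of non-uniform Kuramoto oscillators, the same conclusion, with an exponential rate, was obtained earlier by D\"orfler and Bullo \cite[Theorem~V.10]{DB1}. Our contribution is therefore a proof, and not the formula.

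The motivation for another proof is that two things must be established. The headings have to stay in a half circle, since otherwise multiples of $2\pi$ could enter the formula, and they have to converge. These tasks are usually done separately and with different tools. In \cite{JG}, the first rests on a geometric lemma about cones, and the second on LaSalle's principle and a study of the critical points of the potential. Here, one elementary inequality does both.

Synchronization from a half circle has a large literature. In the standard argument, presented in \cite[Theorem~4.3]{DB2}, the nonsmooth function $\max_k\theta_k-\min_k\theta_k$ is first shown not to increase. The system is then treated as a consensus protocol with state-dependent weights, and a quadratic function is estimated through the algebraic connectivity, as in Jadbabaie et al.\ \cite{JMB}. Lin et al.\ \cite{LFM} deduce synchronization from a general state agreement theorem proved by nonsmooth analysis. For all-to-all coupling, the spread of the phases can be estimated directly, as in Ha et al.\ \cite{HHK}; a recent version with Dini derivatives is given in \cite[Appendix~C.3]{Ye}. In \cite{TK}, more general coupling functions are handled by an arc invariance theorem followed by LaSalle's principle.

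The work closest in method is that of Mangesius et al.\ \cite{MDM}. They combine weighted sums of strictly convex functions of the individual states with LaSalle's principle, and apply this to sinusoidal coupling with phase differences below $\pi$. For linear consensus, convex Lyapunov functions appear in Moreau \cite{Mo}. Our function $B$ is a sum of this kind, built from $-\ln\cos$. Other ingredients also have precedents. Projection on the pole of a hemisphere is a familiar step; see, for example, \cite[Appendix~B]{CRMB}. Logarithmic functionals occur in attitude control \cite{Ts} and in all-to-all models on spheres \cite{HP}. Adding a time-weighted potential is the usual way to obtain a $1/t$ rate for convex gradient methods \cite{BG}. What we add is the observation that this particular $B$, which is infinite at the ends of the half circle, decreases at a rate of at least twice the potential. We are not aware of an earlier proof based on it.

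The remaining sections are arranged in the following way. Section~II sets up the model and records two identities. Section~III proves the main theorem and derives its consequences. Section~IV uses two agents to test the sharpness of the results, and Section~V concludes.

\section{System Description and Problem Statement}
\subsection{System Model}
There are $N\geq2$ agents. Agent $k$ has position $r_k\in\mathbb{C}$ and heading $\theta_k$, which obey
\begin{equation}\label{model}
\dot r_k=e^{i\theta_k},\qquad
\dot\theta_k=\omega_0-K_k\sum_{j=1}^N a_{kj}\sin(\theta_j-\theta_k).
\end{equation}
The constant weights $a_{kj}=a_{jk}$ are positive on the edge set $\mathcal{E}$ of a connected undirected graph and zero elsewhere. This is assumed throughout. The all-to-all law of \cite{JG} has $a_{kj}=1/N$ for $j\neq k$, and its limited communication law has $a_{kj}=1$ on $\mathcal{E}$.

We follow the headings as continuous real-valued functions, without reducing them modulo $2\pi$. The right-hand side of \eqref{model} is smooth and bounded, so solutions exist for all time. Except in Section~III-B, we take $\omega_0=0$.

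\subsection{Notations}
For negative gains, let
\[
m_k=-\frac{1}{K_k}>0,\qquad M=\sum_{k=1}^N m_k .
\]
Write $\theta_{k0}=\theta_k(0)$, and let $Co(S)$ be the set of nonnegative linear combinations of $S=\{e^{i\theta_{10}},\ldots,e^{i\theta_{N0}}\}$. The hypothesis in \cite{JG} is that this cone is \emph{acute}, meaning that it contains no line. It is then a closed sector of opening $\alpha\in[0,\pi)$. Equivalently, $S$ lies in an open half circle.

As in \cite{JG}, let $\theta_R$ be the direction of the clockwise boundary ray of the sector, and let $\hat\theta_{k0}$ be the $k$th initial heading measured anticlockwise from that ray. We choose the real representatives accordingly:
\begin{equation}\label{initial}
\theta_{k0}=\theta_R+\hat\theta_{k0},\quad
\min_k\hat\theta_{k0}=0,\quad \max_k\hat\theta_{k0}=\alpha<\pi .
\end{equation}

\subsection{Background}
The usual potential of the network is
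\begin{equation}\label{potential}
W=\sum_{\{j,k\}\in\mathcal{E}}a_{jk}\bigl(1-\cos(\theta_j-\theta_k)\bigr)\geq0 .
\end{equation}
For negative gains, the heading equation reads
\begin{equation}\label{flow}
m_k\dot\theta_k=\sum_{j}a_{kj}\sin(\theta_j-\theta_k)
=-\frac{\partial W}{\partial\theta_k}.
\end{equation}
Two well-known identities follow:
\begin{equation}\label{two}
\frac{d}{dt}\sum_k m_k\theta_k=0,\qquad
\dot W=-\sum_k m_k\dot\theta_k^{\,2}\leq0 .
\end{equation}
For the first, sum \eqref{flow} over $k$; the two terms from each edge cancel. For the second, multiply \eqref{flow} by $\dot\theta_k$ before summing.

\subsection{Problem Description}
By \eqref{two}, the weighted mean of the real headings is constant. Our task is thus to show that, under \eqref{initial}, the differences $\theta_j-\theta_k$ tend to zero as real numbers.

\section{Synchronization and the Final Velocity Direction}
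We treat $\omega_0=0$ first, and then pass to $\omega_0\neq0$ by a change of variables.

\subsection{Case 1: $\omega_0=0$}
The following lemma contains the inequality on which the proof rests.

\begin{lem}\label{key}
Consider \eqref{model} with $\omega_0=0$ and all $K_k<0$. Let $\phi\in\mathbb{R}$ satisfy $|\theta_{k0}-\phi|<\pi/2$ for all $k$, and put
\[
c_k=\cos(\theta_k-\phi),\qquad B=-\sum_k m_k\ln c_k .
\]
Then, for every $t\geq0$, we have $|\theta_k(t)-\phi|<\pi/2$ for all $k$, and
\begin{equation}\label{main}
B(t)+2t\,W(t)\leq B(0).
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $[0,T)$ be the largest interval on which all $c_k$ are positive. The addition formula
\[
c_j=c_k\cos(\theta_j-\theta_k)-\sin(\theta_k-\phi)\sin(\theta_j-\theta_k)
\]
and \eqref{flow} give
\[
m_k\dot c_k=\sum_j a_{kj}\bigl(c_j-c_k\cos(\theta_j-\theta_k)\bigr).
\]
On $[0,T)$, divide by $c_k$, sum over $k$, and use $s+1/s\geq2$:
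\[
-\dot B=\sum_{\{j,k\}\in\mathcal{E}}a_{jk}
\Bigl(\frac{c_j}{c_k}+\frac{c_k}{c_j}-2\cos(\theta_j-\theta_k)\Bigr)\geq2W .
\]
Since $\dot W\leq0$, the derivative $\dot B+2W+2t\dot W$ of $B+2tW$ is nonpositive. Hence \eqref{main} holds on $[0,T)$.

All terms of $B$ and $W$ are nonnegative, so \eqref{main} gives $c_k\geq e^{-B(0)/m_k}$ on $[0,T)$. No $c_k$ can therefore reach zero, and $T=\infty$. By continuity, each $\theta_k-\phi$ stays in $(-\pi/2,\pi/2)$.
\end{IEEEproof}

The main theorem of \cite{JG} now follows for both communication topologies at once.

\begin{thm}\label{sync}
Consider \eqref{model} on a connected undirected graph, with $\omega_0=0$ and all $K_k<0$. If $Co(S)$ is acute, then, with the convention \eqref{initial}, every heading converges to
\begin{equation}\label{limit}
\theta_c=\theta_R+\Bigl(\sum_{k=1}^N\frac{\hat\theta_{k0}}{K_k}\Bigr)\Big/\Bigl(\sum_{k=1}^N\frac{1}{K_k}\Bigr).
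\end{equation}
\end{thm}

\begin{IEEEproof}
Lemma~\ref{key} with $\phi=\theta_R+\alpha/2$ gives $|\theta_j-\theta_k|<\pi$ and $W(t)\leq B(0)/(2t)\to0$. By \eqref{potential}, $\theta_j-\theta_k\to0$ on every edge, and hence, by connectivity, for every pair. By \eqref{two}, $\sum_j m_j\theta_j/M$ keeps its initial value, which is $\theta_c$. Thus
\begin{equation}\label{mean}
\theta_k-\theta_c=\frac1M\sum_j m_j(\theta_k-\theta_j)\longrightarrow0,
\end{equation}
as claimed.
\end{IEEEproof}

The proof of the main theorem is complete at this point. The rest of the paper consists of comments and consequences.

\begin{remark}
It is tempting to argue that the two outermost agents turn inward, so that the arc cannot grow. With unequal gains, however, headings can overtake one another even on the complete graph. The outermost agents then change, and a rigorous argument needs a one-sided derivative of a maximum, a tangency theorem or a perturbation. On a sparse graph, the outermost agents may also have zero turn rate away from synchrony, so convergence needs a further argument. Neither issue arises in Lemma~\ref{key}, which never singles out an agent.
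\end{remark}

The cone lemma \cite[Lemma~III.1]{JG}, an ingredient of the original proof, becomes a by-product.

\begin{cor}\label{cone}
Under the conditions of Theorem~\ref{sync}, $\theta_k(t)\in[\theta_R,\theta_R+\alpha]$ for all $k$ and $t\geq0$. In particular, the order parameter $N^{-1}\sum_k e^{i\theta_k}$ stays in the intersection of $Co(S)$ with the closed unit disk.
\end{cor}

\begin{IEEEproof}
Lemma~\ref{key} gives $|\theta_k(t)-\phi|<\pi/2$ for every $\phi$ in $(\theta_R+\alpha-\pi/2,\ \theta_R+\pi/2)$. Let $\phi$ tend to each end of this interval. The last assertion follows by convexity.
\end{IEEEproof}

Although \eqref{main} gives only a $1/t$ bound on $W$, restarting it gives exponential convergence. Assign the length $1/a_{jk}$ to each edge, let $\ell$ be the resulting diameter of the graph, and put $\tau=\pi^2\ell M/4$.

\begin{cor}\label{rate}
Under the conditions of Theorem~\ref{sync}, for all $k$ and all integers $n\geq0$,
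\[
|\theta_k(t)-\theta_c|\leq2^{-n}\quad\text{whenever}\quad
t\geq\tau\Bigl(n+\ln\sec\frac{\alpha}{2}\Bigr).
\]
\end{cor}

\begin{IEEEproof}
The case $\alpha=0$ is trivial, so let $\alpha>0$. Put $\Delta=\max_{j,k}|\theta_j-\theta_k|<\pi$. By the equality in \eqref{mean}, it suffices to prove the bound for $\Delta$. We have $x^2\leq(\pi^2/2)(1-\cos x)$ for $|x|\leq\pi$. The Cauchy--Schwarz inequality along a shortest path therefore gives $\Delta^2\leq(\pi^2\ell/2)W$. Apply Lemma~\ref{key} from time $s$, with $\phi$ midway between the extreme headings at that time, to obtain
\begin{equation}\label{restart}
\Delta(s+t)^2\leq\frac{\tau}{t}\ln\sec\frac{\Delta(s)}{2},\qquad s\geq0,\ t>0 .
\end{equation}
Taking $s=0$ proves the case $n=0$. On $[0,1/2]$ we have $\tan y\leq2y$, and hence $\ln\sec y\leq y^2$. So if $\Delta(s)\leq1$, then \eqref{restart} gives $\Delta(s+\tau)\leq\Delta(s)/2$. Induction on $n$ finishes the proof.
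\end{IEEEproof}

The halving time $\tau$ does not depend on the initial headings. They enter only through the delay $\tau\ln\sec(\alpha/2)$, which is at most $\tau\ln(\pi/(\pi-\alpha))$.

Next, we recover the description of the reachable directions in \cite[Theorem~III.2]{JG}.

\begin{thm}\label{reach}
In the setting of Theorem~\ref{sync}, fix initial headings with $0<\alpha<\pi$. As the gains range over all negative values, $\theta_c$ ranges over exactly the open interval $(\theta_R,\theta_R+\alpha)$.
\end{thm}

\begin{IEEEproof}
The number $\theta_c-\theta_R=\sum_k m_k\hat\theta_{k0}/M$ is a mean, with positive weights, of numbers in $[0,\alpha]$ that include both endpoints. It thus lies in $(0,\alpha)$. It is continuous in $(m_1,\ldots,m_N)\in(0,\infty)^N$, so its range is an interval. It tends to $\hat\theta_{k0}$ when $m_k\to\infty$ with the other weights fixed, so this interval is all of $(0,\alpha)$.
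\end{IEEEproof}

\subsection{Case 2: $\omega_0\neq0$}
The functions $\theta_k(t)-\omega_0t$ solve the heading equation with $\omega_0=0$ and have the same initial values. All the results above apply to them. In particular, for negative gains and acute $Co(S)$, we have $\theta_k(t)-\omega_0t\to\theta_c$ for every $k$, with $\theta_c$ given by \eqref{limit}.

\section{Sharpness in the Case of Two Agents}
Let $N=2$ and $K_1,K_2<0$, and put $\delta=\theta_2-\theta_1$ with $\delta(0)=\alpha$. By \eqref{model},
\[
\dot\delta=-\kappa\sin\delta,\qquad \kappa=-a_{12}(K_1+K_2)>0 .
\]
If $\alpha=\pi$, the headings remain opposite forever. The open half circle in Theorem~\ref{sync} therefore cannot be replaced by a closed one.

If $1<\alpha<\pi$, integration gives $\tan(\delta/2)=e^{-\kappa t}\tan(\alpha/2)$. The difference $\delta$ falls to $1$ at time
\[
\frac1\kappa\ln\frac{\tan(\alpha/2)}{\tan(1/2)}
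=\frac1\kappa\ln\frac{1}{\pi-\alpha}+O(1)\qquad(\alpha\to\pi).
\]
Hence the logarithmic dependence on $\pi-\alpha$ in Corollary~\ref{rate} cannot be improved in general. We do not claim that the constant $\tau$ is optimal.

\section{Conclusions}
We have proved the main theorem of \cite{JG} under its original assumptions: negative gains, a fixed connected undirected graph, and initial headings in an open half circle. The inequality $B(t)+2tW(t)\leq B(0)$ keeps the headings in the half circle through its first term and aligns them through its second. The conserved weighted mean then identifies the limit. Cone invariance, exponential convergence and the set of reachable directions follow with little additional work. The supplementary results of \cite{JG} on gain errors, gains of mixed sign and bounded inputs have not been considered here.

\end{document}
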